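# Nearly linear non-adaptive designs for threshold group testing without gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of $n$ items contains exactly $d$ defective ones, and a noiseless test is positive when its pool holds at least $u$ of them. Let $v=\min\{u,d-u+1\}$. Bui, Chee, and Vu gave a non-adaptive design whose number of tests and decoding time are cubic in $d$ for constant $u$, and grow exponentially with $v$. We prove that, for every threshold, some non-adaptive design with $O(n\log^2 n)$ tests recovers every defective set in polynomial time. When $d=n^\theta$ with fixed $2/3<\theta<1$, this is polynomially below the best previous bound, $O(d^2v^{-1/2}\log(en/d))$, which came without an efficient decoder. For $v\ge2$ and $2d\le n\le d^2/v$, we prove that $\Omega(n\log(2d^2/(nv)))$ tests are necessary, so the design is optimal there up to logarithmic factors. To cover all population sizes, we also attain the previous bound with decoding time $d^{5/2}\,\mathsf{poly}(v,\log n)$. The designs are obtained by the probabilistic method.

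## I. Introduction

Group testing locates defective items by testing pools of items [1]. In standard group testing (SGT), one defective item makes a pool positive. In threshold group testing (TGT) without gap, introduced by Damaschke [2], it takes $u$ of them.

In SGT, $n$ tests always suffice, because each item can be tested alone. This option disappears when $u\ge2$. An item then affects a test only if the pool holds exactly $u-1$ other defective items, and a non-adaptive design has to arrange this without knowing where they are. Accordingly, the best previous worst-case bound for $n=2d$ lies between $n^{3/2}$ and $n^2$, depending on $u$. We show that individual testing has a substitute, at every threshold, that costs only a factor $O(\log^2 n)$.

The setting is that of Bui, Chee, and Vu [3]: one stage, a fixed design, a worst-case defective set, and exact recovery.

### A. Problem definition

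Let $1\le u\le d<n$ and $d\ge2$ be known, and let $P\subseteq[n]$ be an unknown set of exactly $d$ items. A test is a set $T\subseteq[n]$. Its outcome $\mathsf{test}_P(T)$ is 1 if $|T\cap P|\ge u$ and 0 otherwise. This model is called $(n,d,u)$-TGT.

A non-adaptive design is a fixed family of tests whose outcomes determine every such $P$. Decoders are deterministic, use unit-cost arithmetic, and have random access to the stored design. Constructing and storing the design is not part of the decoding time. Throughout,
$$v=\min\{u,\ d-u+1\}.$$

### B. Contributions

For $u<d$, the main theorem of [3] bounds the number of tests and the decoding time by $d(d-u)^2u^2\min\{u^u,(d-u)^{d-u}\}$ times logarithmic factors. We improve it as follows.

**Theorem 1.** *For $(n,d,u)$-TGT there exist non-adaptive designs that recover every defective set with*

*(a) $O(n\log^2n)$ tests, in $O(n(v+\log^2n)\log n)$ time;*

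*(b) $O\big(\frac{d^2}{\sqrt v}\log\frac{en}{d}\big)$ tests, in $d^{5/2}\,\mathsf{poly}(v,\log n)$ time.*

*Consequently, there is a design with decoding time $d^{5/2}\,\mathsf{poly}(v,\log n)$ whose number of tests is*
$$O\left(\min\left\{n\log^2n,\ \frac{d^2}{\sqrt v}\log\frac{en}d\right\}\right).$$

The last statement follows because the first term is the minimum only when $n=O(d^2)$.

Part (a) is the main result. The number of tests in (b) is the existence bound of De Marco et al. [4], which is the smallest previous bound we know of, even with unlimited decoding time. For $d=n^\theta$ with fixed $\theta<1$, part (a) beats that bound by a power of $n$ at every threshold when $\theta>2/3$. If $v=n^{o(1)}$, it does so when $\theta>1/2$.

The second theorem gives a range in which (a) is nearly optimal.

**Theorem 2.** *Let $v\ge2$ and $n\ge2d$. Every non-adaptive design for $(n,d,u)$-TGT has $\Omega\big(n\log\frac{2d^2}{nv}\big)$ tests if $n\le d^2/v$, and $\Omega(d^2/v)$ tests if $n\ge d^2/v$.*

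For $2\le u\le d/2$, this improves the lower bound $\Omega(\min\{(d/u)^2,n/u\})$ of [4] by a factor $\Omega(u)$. For $v\ge2$ and $2d\le n\le d^2/v$, the two theorems determine the optimal number of tests within a factor $O(\log^2n)$. If moreover $n\le(d^2/v)^{1-\delta}$ for a fixed $\delta>0$, the optimum lies between $\Omega(n\log n)$ and $O(n\log^2n)$. In that range, unlike in SGT, linearly many tests do not suffice.

| Scheme | No. of tests | Decoding time |
|---|---|---|
| Bui et al. [3] | $d^3u^{u+2}\,\mathsf{poly}(\log n)$ | $d^3u^{u+2}\,\mathsf{poly}(\log n)$ |
| De Marco et al. [4] | $O(d^2u^{-1/2}\log(n/d))$ | Not considered |
| **Theorem 1(a)** | $O(n\log^2n)$ | $O(n(u+\log^2n)\log n)$ |
| **Theorem 1(b)** | $O(d^2u^{-1/2}\log(n/d))$ | $d^{5/2}\,\mathsf{poly}(u,\log n)$ |

*Table I. Non-adaptive designs for exactly $d$ defective items, with $2\le u\le d/2$ and $n\ge2d$.*

Like the designs of [3], [4], ours are not explicit. The polynomial in (b) has large degree, so the decoder of [3] can be faster when $d$ is very small relative to $n$.

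### C. Related work

Designs for at most $d$ defective items appear in [5]–[7]. Recent work on small-error recovery [8]–[10] needs far fewer tests, but does not recover every defective set. In [10], counts are measured by varying the threshold within a window. Our threshold is fixed, and we vary the pool instead.

Several of our tools are borrowed.

- Changing a set one item at a time until it meets a prescribed count is the idea of Coppersmith's splitting systems [11].
- Correcting an estimate by votes over several partitions comes from expander-based sparse recovery [12].
- Our score update is a form of binary iterative hard thresholding [13], whose uniform analysis is due to Matsumoto and Mazumdar [14].
- Concatenation with list-recoverable codes follows [15], [16], and the code is that of [17], [18].
- The lower bound uses the permanent argument of [19] and a form of Hegedűs's lemma [20]. Chung, Matsumoto, and Mazumdar [21] recently used a related polynomial argument for splitting systems.

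## II. Preliminaries

### A. Notations

Logarithms are natural unless a base is shown. The letter $C$ denotes a sufficiently large absolute constant, which may change between uses. We write $1_P$ for the indicator of $P$, and $\overline X$ for the average of independent copies of a random variable $X$.

A pool is positive at threshold $u$ exactly when its complement is negative at threshold $d-u+1$. **We therefore assume $u=v\le(d+1)/2$ from now on**, and put
$$p=\frac{u}{d+1}\le\frac12 .$$

### B. Decoding in rounds

Call $(P,Q)$ a *$K$-pair* if $|P|=|Q|=d$ and $|P\setminus Q|\le K$. Both decoders start with an arbitrary $d$-set $Q$ and with $K=d$. The task of *round $K$* is to compute, from $Q$ and the outcomes, a set $Q'$ with
$$|P\triangle Q'|\le K/2. \tag{1}$$

We then pad or trim $Q'$ arbitrarily to a $d$-set $Q''$. Padding does not increase $|P\setminus Q'|$, trimming does not increase $|Q'\setminus P|$, and $|P\setminus Q''|=|Q''\setminus P|$. Hence $(P,Q'')$ is a $\lfloor K/2\rfloor$-pair. After $O(\log d)$ rounds, the estimate equals $P$.

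Only the decoder works in rounds; all tests are fixed in advance. We prove (1) simultaneously for all $K$-pairs, so $Q$ is allowed to depend on the design.

### C. Signed sums and Bernoulli blocks

For $1\le K\le d$, put $\rho=\sqrt{1+Kp}$. Given independent Bernoulli$(p)$ variables $b_a$, a *signed sum* is
$$V=\sum_{a\in J}\sigma_a(b_a-p),\qquad |J|\le K,\quad\sigma_a\in\{-1,1\}.$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm V/\rho}\le e$. Separating one term for the conditional bound, we obtain
$$\mathbb EV^2\le\rho^2,\qquad \mathbb Ee^{|V|/\rho}\le2e,\qquad \mathbb E[e^{|V|/\rho}\mid b_a=1]\le2e^2. \tag{2}$$

We use the following form of Bernstein's inequality.

**Lemma 1.** *Let $\alpha,\tau>0$ and $\mathbb E[e^{|X|/\alpha}1_{X\ne0}]\le\tau$. For $N$ independent copies of $X$ and $0<y\le\alpha\tau$,*
$$\Pr[\overline X-\mathbb EX\ge y]\le\exp\big(-Ny^2/(8\alpha^2\tau)\big).$$

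*Proof.* Let $\lambda=y/(4\alpha^2\tau)\le1/(2\alpha)$. Since $x^2e^{x/2}\le4e^x$ for $x\ge0$,
$$\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+\tfrac{\lambda^2}2\mathbb E[X^2e^{\lambda|X|}]\le\exp(\lambda\mathbb EX+2\lambda^2\alpha^2\tau).$$
Apply Markov's inequality to $e^{\lambda N\overline X}$. ∎

Let $c:[n]\to\Sigma$ be a map. An item of a set $A$ *collides in $A$* if another item of $A$ has the same image. A *block of length $M$ over $c$* consists of the tests $T_k=\{i:b^k_{c(i)}=1\}$ for $k\in[M]$, where all $b^k_a$ are independent Bernoulli$(p)$. Given $Q$, the decoder can compute the *score* of a symbol $a\in\Sigma$:
$$\mathrm{sc}(a)=\frac1{Mp(1-p)}\sum_{k=1}^M(b_a^k-p)z^k,\qquad z^k=\mathsf{test}_P(T_k)-\mathsf{test}_Q(T_k).$$

The next lemma is proved in Appendix A.

**Lemma 2.** *There is an absolute constant $\gamma\in(0,1)$ with the following properties. Let $(P,Q)$ be a $K$-pair such that at most $d/(4\sqrt u)$ items collide in $P$.*

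*(a) If $a\notin c(P\cup Q)$, then $\mathbb E\,\mathrm{sc}(a)=0$. If $a\notin c(Q)$ is the image of exactly one item of $P$, then $\mathbb E\,\mathrm{sc}(a)\ge\gamma/\sqrt u$. If $c$ is the identity, then $\mathbb E\,\mathrm{sc}=\beta(1_P-1_Q)$, where $\beta=\Pr[\mathrm{Bin}(d-1,p)=u-1]\ge\gamma/\sqrt u$.*

*(b) Call $a$ deviant if $|\mathrm{sc}(a)-\mathbb E\,\mathrm{sc}(a)|\ge\gamma/(2\sqrt u)$, and let $j=\lceil K/100\rceil$. The probability of at least $K/100$ deviant symbols is at most*
$$(2e|\Sigma|/j)^j\exp\big(-\Omega((K+\sqrt u)M/d)\big).$$

For a block over the identity and a set $\mathcal C$ of candidate items, define
$$Q'=\{i\in Q\cup\mathcal C:\ 1_Q(i)+\mathrm{sc}(i)/\beta\ge1/2\}. \tag{3}$$
This rule classifies every non-deviant item of $Q\cup\mathcal C$ correctly. If fewer than $K/100$ items are deviant, then
$$|P\triangle Q'|\le K/100+|P\setminus(Q\cup\mathcal C)|. \tag{4}$$

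## III. Non-adaptive design with nearly linearly many tests

This section proves Theorem 1(a).

### A. Main idea

Independent random pools are expensive, because a worst-case $P$ can keep many of them away from the threshold. A nested sequence of pools that starts negative and ends positive must cross the threshold, whatever $P$ is. We make such sequences cheap in two ways.

When few errors remain, each item needs a sequence that starts at that item and grows one item at a time. A binary tree lets these $n$ sequences share $O(n\log n)$ pools.

When more errors remain, approximate counts suffice. We then use $O(K\log n)$ short sequences with long steps, each having $O(n/K)$ pools on average. Their total cost does not depend on $K$.

For constants $C_1$ and $C_0$ fixed below, round $K$ is *small* if $K\le d/(C_1u)$. Otherwise it is *medium* if $K\le d/C_0$, and *large* if $K>d/C_0$. For each round we show that, with probability at least $1-n^{-5}$, condition (1) holds for all $K$-pairs.

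### B. Small rounds

**Encoding:** Take $R=\lceil C\log n\rceil$ independent binary trees whose nodes are subsets of $[n]$. The root is $[n]$. Down to level $\lfloor\log_2d\rfloor$, each item chooses a child uniformly and independently. Below that level, every node with at least two items is split as evenly as possible. Each tree has $O(n)$ nodes and depth $O(\log n)$.

The tests of a node $W$ are $W$ itself and, for both orderings $(I,I')$ of its children, the unions of $I$ with each initial segment of $I'$. A node has $O(|W|+1)$ tests, so all trees together have $O(n\log^2n)$ tests. All small rounds share them.

For every $i\in W$, the tests on the path from the leaf $\{i\}$ to $W$ include a nested sequence from $\{i\}$ to $W$ that adds one item at a time.

**Decoding:** Let $C_2=2^{82}$ and $C_1=1000C_2^2$. Let $B$ be the power of two in $[C_2K,2C_2K)$, so that $B\le d/(2u)$. The $B$ nodes at level $\log_2B$ of each tree are its *cells*.

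Flag a cell if some test of that cell or of a descendant has different outcomes under $P$ and $Q$. Obtain $Q'$ from $Q$ by flipping the membership of every item whose cell is flagged in more than $R/2$ trees.

**Correctness:** Call a cell *poor* if it has fewer than $u$ items of $P$. We need two properties.

*(i) For every set $A$ of at most $3K$ items, there are fewer than $RK/10$ pairs (tree, $i\in A$) in which $i$ shares its cell with another item of $A$.*

Expose the cells of the items of $A$ one at a time. Each item lands in an occupied cell with conditional probability at most $3K/B\le2^{-80}$. A violation needs at least $RK/20$ such landings, which has probability at most $2^{3RK}2^{-4RK}=2^{-RK}$. Take a union bound over the at most $(n+1)^{3K}$ sets.

*(ii) For every $P$, the trees have fewer than $RK/10$ poor cells in total.*

Fix $f=\lceil RK/10\rceil$ cells. Their total number of defective items is a sum of independent indicators, one for each tree and item of $P$. Its mean $fd/B$ is at least $2uf$ and at least $Rd/(20C_2)$. By the Chernoff bound, all $f$ cells are poor with probability at most $e^{-Rd/(160C_2)}$. There are at most $2^{RB}\le e^{Rd/(500C_2)}$ choices of cells and at most $n^d$ choices of $P$, so a union bound applies.

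Assume both properties. Call a pair (tree, $i$) *clean* if the cell $W$ of $i$ is not poor and contains no item of $P\triangle Q$ other than possibly $i$. For a clean pair, $W$ is flagged exactly when $i\in P\triangle Q$:

- If $i\notin P\triangle Q$, then $P$ and $Q$ agree on $W$.
- If $i\in P\triangle Q$, then $|W\cap P\cap Q|\ge u-1$. The sequence from $\{i\}$ to $W$ therefore includes a pool with exactly $u-1$ items of $P\cap Q$. This pool contains $i$, so its two outcomes differ.

Hence a misclassified item belongs to at least $R/2$ pairs that are not clean.

Suppose $J$ is a set of $\lceil K/2\rceil$ misclassified items. It yields at least $RK/4$ pairs that are not clean. By (i) with $A=J\cup(P\triangle Q)$, in more than $RK/10$ of them the item is the only member of $A$ in its cell. These cells are distinct and poor, contradicting (ii). This proves (1).

### C. Medium rounds

Here $Kp\ge2/(3C_1)$, so $\rho^2=\Theta(Kp)$. We choose a small constant $\varepsilon\in(0,1/2)$ first, then $C_0$, and then $C$. Put
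$$\omega=\varepsilon^2p/\rho,\qquad\Gamma=\rho/\varepsilon,\qquad\Gamma'=\rho/\varepsilon^2 .$$

**Encoding:** Round $K$ has its own $N=\lceil CK\log n\rceil$ independent *chains*. To form a chain, give the items independent uniform labels $\xi_i\in[0,1]$, and set
$$T^-=\{i:\xi_i\le p-\omega\},\qquad T^+=\{i:\xi_i\le p+\omega\},\qquad b_i=1_{\xi_i\le p}.$$
The chain starts at $T^-$ and adds $\lceil\varepsilon\rho\rceil$ items at a time until it reaches $T^+$. The last step may be shorter. Every set in the chain is tested, and the expected number of sets is at most
$$2+\frac{2\omega n}{\varepsilon\rho}\le2+\frac{2n}K. \tag{5}$$

**Decoding:** A chain is *good* if $T^-$ is negative and $T^+$ is positive, and *bad* otherwise. Let $\mathrm{clip}(x)$ be the point of $[-\Gamma,\Gamma]$ nearest to $x$. For a good chain with last negative pool $T$, set
$$z=\mathrm{clip}(u-1-|T\cap Q|).$$
For a bad chain, set $z=0$. Averaging over the chains, compute
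$$g_i=\frac{\overline{(b_i-p)z}}{p(1-p)},\qquad Q'=\{i:1_Q(i)+g_i\ge1/2\}.$$

**Correctness:** We split the error into two parts. The first comes from bad chains and depends on all of $P$. The second depends on $P$ only through its difference from $Q$, so it needs a much smaller union bound.

*Step 1: few chains are bad.* The binomial counts $|T^-\cap P|$ and $|T^+\cap P|$ have means at most $u-d\omega$ and at least $u-1+d\omega$, respectively. Both means are at most $2u$, and $d\omega\le u$. A chain is therefore bad with probability at most
$$2e^{-(d\omega)^2/(5u)}=2e^{-\Omega(\varepsilon^4d/K)}.$$
Let $\eta=Kp/(32\Gamma\Gamma')=\Theta(\varepsilon^3)$. The probability that at least $\eta N$ chains are bad is at most
$$2^N\big(2e^{-\Omega(\varepsilon^4d/K)}\big)^{\eta N}\le e^{-\Omega(\varepsilon^7Nd/K)}\le n^{-10d}.$$
The first inequality uses $d/K\ge C_0$, with $C_0$ large in terms of $\varepsilon$. By a union bound, we may assume that every $P$ has at most $\eta N$ bad chains.

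*Step 2: a bound that involves only the difference.* Let $x=1_P-1_Q$. For one chain, define
$$D=\sum_ix_ib_i=\sum_ix_i(b_i-p),\qquad H=|(T^+\setminus T^-)\cap(P\triangle Q)|.$$
In a good chain, $0\le u-1-|T\cap P|\le\varepsilon\rho$. Both $T$ and $\{i:b_i=1\}$ lie between $T^-$ and $T^+$. Hence
$$|z-\mathrm{clip}(D)|\le\min\{2\Gamma,\ \varepsilon\rho+H\}.$$
For a signed sum $V=\sum_{i\in J}\sigma_i(b_i-p)$, put
$$X=V\,\mathrm{clip}(D)+|V|\min\{2\Gamma,\varepsilon\rho+H\}+\Gamma|V|\,1_{|V|>\Gamma'}.$$
Then every chain satisfies
$$Vz\le X+\Gamma\Gamma'\,1_{\text{bad}}. \tag{6}$$
For a bad chain, this follows from $Vz=0\le V\,\mathrm{clip}(D)+\Gamma|V|$. The variable $X$ is determined by the labels and the triple $(x,J,\sigma)$, and there are only $n^{O(K)}$ such triples.

*Step 3: the average of $X$.* Since $D$ is a difference of two signed sums, (2) gives $\mathbb ED^4=O(\rho^4)$. The variable $H$ is binomial with mean at most $4K\omega\le4\varepsilon^2\rho$, so $\mathbb EH^2\le20\varepsilon^2\rho^2$. Using $|D-\mathrm{clip}(D)|\le D^2/\Gamma$ and Cauchy–Schwarz,
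$$\mathbb EX-\mathbb E[VD]\le\frac{\mathbb E[|V|D^2]}\Gamma+\varepsilon\rho\,\mathbb E|V|+\mathbb E[|V|H]+\frac\Gamma{\Gamma'}\mathbb EV^2=O(\varepsilon\rho^2).$$
Fix $\varepsilon$ so that this is at most $Kp/32$.

Since $|X|\le4\Gamma|V|$, Lemma 1 applies with $\alpha=4\Gamma\rho$ and $\tau=2e$. It gives
$$\Pr[\overline X-\mathbb EX\ge Kp/32]\le e^{-\Omega(\varepsilon^2N)}.$$
For large $C$, a union bound covers all triples. Together with (6) and Step 1, this shows that every $K$-pair and every signed sum satisfy
$$\overline{Vz}-\mathbb E[VD]\le3Kp/32. \tag{7}$$

*Step 4: few items are misclassified.* A misclassified item has $|g_i-x_i|\ge1/2$. Suppose $J$ consists of $\lceil K/2\rceil$ such items, and let $\sigma_i$ be the sign of $g_i-x_i$. Then
$$\overline{Vz}-\mathbb E[VD]=p(1-p)\sum_{i\in J}|g_i-x_i|\ge Kp/8,$$
which contradicts (7). This proves (1).

### D. Large rounds

Use one block over the identity, of length $M=\lceil Cd\log n\rceil$, and decode by (3) with $\mathcal C=[n]$. Since $K>d/C_0$, the probability in Lemma 2(b) is at most $n^{-10d}$. A union bound over the $K$-pairs, followed by (4), proves (1).

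### E. Complexity

The trees use $O(n\log^2n)$ tests and the block uses $O(d\log n)$. By (5), each of the $O(\log d)$ medium rounds uses $O(n\log n)$ tests in expectation.

A small round takes $O(n\log^2n)$ time, using prefix sums to evaluate the tests on $Q$. Apart from reading outcomes, a medium round takes time linear in $n$ and in the total size of its sets $T^+$. That size has expectation $O(nKp\log n)$, which sums to $O(nu\log n)$ over the rounds. Each of the $O(1)$ large rounds scans pools of expected total size $O(nu\log n)$.

By Markov's inequality, with probability at least $1/2$, the number of tests and these total sizes are all within a constant factor of their expectations. The probability that some round fails is at most $n^{-4}$. Hence one design has all the required properties, and Theorem 1(a) follows. ∎

## IV. Non-adaptive design for large populations

This section proves Theorem 1(b).

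### A. Main idea

Take a block over the identity, of length $M=\lceil C(d^2/\sqrt u)\log(en/d)\rceil$. In Lemma 2(b), the prefactor is at most $(2en/d)^d$, and there are at most $(en/d)^{2d}$ pairs $(P,Q)$. By a union bound, we can fix the block so that, for all $K\le d$, every $K$-pair has fewer than $K/100$ deviant items. By the Chernoff bound, we may also require that each item lies in at most $2Mp=O(d\sqrt u\log n)$ tests.

Rule (3) then takes $O(M+(d+|\mathcal C|)Mp)$ time. If $n\le d^{3/2}$, the choice $\mathcal C=[n]$ proves the theorem. If $n>d^{3/2}$, then by (4) it suffices to find $O(d)$ candidates that include all but $K/4$ items of $P\setminus Q$. We find them with the following code, which is constructed in Appendix B.

**Lemma 3.** *There are maps $c_1,\dots,c_L:[n]\to\Sigma$, with $|\Sigma|\le d\,\mathsf{poly}(u,\log n)$ and $L\log|\Sigma|=\Theta((d/\sqrt u)\log n)$, that have the following properties.*

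*(i) If $|A|\le d$, the number of items colliding in $A$, averaged over the maps, is at most $|A|/100$.*

*(ii) For every $d$-set $P$, at most $L/100$ maps have more than $d/(4\sqrt u)$ items colliding in $P$.*

*(iii) Given lists $\Lambda_l\subseteq\Sigma$ of size at most $3d$, one can compute in $d^{5/2}\,\mathsf{poly}(u,\log n)$ time a set of $O(d)$ items that contains every $i$ with $c_l(i)\in\Lambda_l$ for at least $L/2$ indices $l$.*

### B. Design for $n>d^{3/2}$

**Encoding:** In addition to the block above, take an independent block of length $M'=\lceil Cd\log|\Sigma|\rceil$ over each $c_l$.

**Decoding:** In each round, compute all scores in block $l$, and put
$$\Lambda_l=c_l(Q)\cup\{a:\mathrm{sc}(a)\ge\gamma/(2\sqrt u)\}.$$
Replace any list longer than $3d$ by the empty list. Obtain $\mathcal C$ from Lemma 3(iii), and apply (3).

**Correctness:** Fix a $K$-pair. Call block $l$ *reliable* if at most $d/(4\sqrt u)$ items collide in $P$ and fewer than $K/100$ symbols are deviant.

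By Lemma 2(b), a block that meets the first condition violates the second with probability at most $|\Sigma|^{-\Omega(C\sqrt u)}$. The probability that more than $L/100$ blocks do so is at most
$$2^L|\Sigma|^{-\Omega(C\sqrt uL)}\le n^{-10d}.$$
By a union bound and Lemma 3(ii), we may assume that, for every $K$, every $K$-pair has at most $L/50$ unreliable blocks.

In a reliable block, Lemma 2(a) gives $|\Lambda_l|\le2d+K/100\le3d$. It also shows that an item $i\in P\setminus Q$ has $c_l(i)\in\Lambda_l$, unless $i$ collides in $P\setminus Q$ or its symbol is deviant.

Now count the pairs $(i,l)$ with $i\in P\setminus Q$ and $c_l(i)\notin\Lambda_l$. Unreliable blocks contribute at most $KL/50$, collisions at most $KL/100$, and the remaining deviant symbols at most $KL/100$. An item of $P\setminus Q$ that is missing from $\mathcal C$ accounts for more than $L/2$ pairs. So at most $2K/25$ items are missing, and (4) gives (1).

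**Complexity:** The new blocks have $LM'=O((d^2/\sqrt u)\log n)$ tests, and here $\log n\le3\log(n/d)$. Their expected number of entries $b^k_a=1$ is $LM'p|\Sigma|\le d^2\,\mathsf{poly}(u,\log n)$. By Markov's inequality, we may fix the blocks so that the actual number is at most twice its expectation. The scores are computed by scanning these entries. Each round therefore takes $d^{5/2}\,\mathsf{poly}(u,\log n)$ time, which proves Theorem 1(b). ∎

## V. Lower bound

This section proves Theorem 2, so $u=v\ge2$.

### A. Main idea

The trees of Section III-B spend $\Omega(n)$ tests on each dyadic range of pool sizes. We show that a design fails if it spends too little around one such range. In that case we find items $i,j$ and a $(d-1)$-set $S$ such that no test containing $i$ or $j$ has exactly $u-1$ items of $S$.

Two tools give $S$ the exact size $d-1$. The first is a form of Hegedűs's lemma [20]. Its proof is the summation used in a standard proof of the Erdős–Ginzburg–Ziv theorem. We evaluate polynomials at sets through their indicator vectors.

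**Lemma 4.** *Let $q$ be a prime, and let $F$ be an integer polynomial of degree less than $q$ with $F(Z)\not\equiv0\pmod q$. Every set $Y$ of $2q-1$ variables outside $Z$ has a $q$-subset $Y'$ with $F(Z\cup Y')\not\equiv0\pmod q$.*

*Proof.* Write $F(Z\cup Y')$ as a multilinear polynomial in the variables of $Y$, and sum over all $q$-subsets $Y'$. A monomial of degree $k$ is counted $\binom{2q-1-k}{q-1}$ times. By Lucas's theorem, this is $1$ modulo $q$ for $k=0$, and $0$ for $1\le k<q$. The sum is therefore congruent to $F(Z)$. ∎

The second tool is [22, Theorem 1.1]: every sufficiently large odd $k$ is a sum of three primes, each within $k^{3/5}$ of $k/3$. If $k$ is even, first subtract a prime in $[k/5,k/4]$, which exists by the prime number theorem. Thus *every sufficiently large integer $k$ is a sum of primes that are all at least $k/5$.*

### B. Proof of Theorem 2

It suffices to show that the number $t$ of tests satisfies
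$$t\ge\varepsilon n\log\frac{d^2}{nu}\qquad\text{whenever}\quad 2d\le n\le\frac{d^2}{Cu}, \tag{8}$$
for a small absolute constant $\varepsilon>0$. Indeed, the bound in the theorem is always $O(d^2/u)$. If $d^2/(Cu)<2d$, it follows from $t\ge\log_2\binom nd\ge d$. If $n>d^2/(Cu)\ge2d$, it follows by restricting the design to $\lfloor d^2/(Cu)\rfloor$ items and applying (8).

Suppose a design violates (8). Then $t\le d^2$. Also $d\ge2Cu$, so $d$ and $d/u$ are as large as we need.

*Step 1: choose a size and two items.* There are $\Omega(\log(d^2/(nu)))$ powers of two $s$ with
$$100un/d\le s\le d/100.$$
Each has $s\ge200u\ge400$. For any test $T$, the sum of $(|T|/s)e^{1-|T|/s}$ over all powers of two $s$ is $O(1)$. If $\varepsilon$ is small, averaging gives an $s$ in the range above with
$$\sum_T|T|\,w(T)\le sn/1000,\qquad\text{where } w(T)=e^{1-|T|/s}.$$

Let $i,j$ be the two items for which the total weight of the tests containing the item is smallest. The family $\mathcal F$ of tests that contain $i$ or $j$ has total weight at most $s/500$. Call a test of $\mathcal F$ *short* if $|T|\le s$, and *long* otherwise. Short tests have weight at least 1, so there are at most $s/500$ of them.

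*Step 2: the short tests.* Choose an inclusion-maximal family $\mathcal B$ of short tests, possibly empty, such that the set $X=\bigcup_{T\in\mathcal B}T\setminus\{i,j\}$ satisfies $|X|\le|\mathcal B|$.

By maximality, the other short tests satisfy Hall's condition outside $X\cup\{i,j\}$. Give them distinct representatives $a_T\in T\setminus(X\cup\{i,j\})$. Let $U$ be $[n]$ with $i$, $j$, $X$, and these representatives removed. At most $2+s/500\le s/100$ items are removed.

*Step 3: the long tests.* Choose disjoint uniformly random sets $S_0,W\subseteq U$ of sizes $\lfloor d/2\rfloor$ and $\lceil1.1d\rceil$. There is room for them because $n\ge2d$. A long test *survives* if $|T\cap S_0|<u$.

For a long test, $|T\cap S_0|$ is hypergeometric with mean at least $|T|d/(3n)\ge33u|T|/s$. By the Chernoff bound, the test survives with probability at most $e^{-|T|/s}\le w(T)$. So, with probability at least $1/2$, at most $s/250$ tests survive.

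Next, condition on $S_0\cup W$. If this set has more than $d/20$ items of $T$, then $|T\cap S_0|$ has conditional mean at least $d/70$, and is below $u$ with probability $e^{-\Omega(d)}$. Since $t\le d^2$, we can fix $S_0$ and $W$ so that at most $s/250$ tests survive, and each survivor has at most $d/20$ items in $W$.

Each survivor has at least $0.99s-u\ge s/2$ items in $U\setminus S_0$. Choose distinct representatives $a_T$ for the survivors from these items, greedily. Remove them from $W$, which still has at least $d$ items.

*Step 4: avoid the count $u-1$.* Call the survivors and the short tests outside $\mathcal B$ *live*. There are $m\le s/100$ live tests. Let $A$ be the set of their $m$ representatives. For $Z\subseteq A\cup W$, define the polynomial
$$F(Z)=\prod_{T\text{ live}}\big(|T\cap S_0|+|T\cap Z|-(u-1)\big).$$
Its degree is at most $m$. The coefficient of the product of all variables of $A$ is the permanent of the incidence matrix between the live tests and $A$. This permanent is positive because $a_T\in T$. It also equals $\sum_{Z\subseteq A}(-1)^{m-|Z|}F(Z)$. Hence $F(Z_0)\ne0$ for some $Z_0\subseteq A$.

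*Step 5: correct the size.* For every $Z\subseteq A\cup W$, each factor of $F(Z)$ has absolute value less than $0.06d$. For short tests this follows from $s\le d/100$, and for survivors it follows from Step 3.

Let $k=d-1-|S_0|-|Z_0|$, so that $0.49d\le k\le d/2$. Write $k=q_1+\dots+q_r$ with primes $q_l\ge k/5>0.06d$. Each $q_l$ exceeds $m$ and divides no nonzero value of $F$.

Since $\sum_l(2q_l-1)\le d\le|W|$, we can apply Lemma 4 with $q_1,\dots,q_r$ in turn, on disjoint subsets of $W$. This extends $Z_0$ by exactly $k$ items to a set $Z$ with $F(Z)\ne0$.

The set $S=S_0\cup Z$ has $d-1$ items and avoids $X\cup\{i,j\}$. No test of $\mathcal F$ has exactly $u-1$ items of $S$:

- A test in $\mathcal B$ has none, and $u\ge2$.
- A long test that did not survive has at least $u$.
- A live test does not have $u-1$, because $F(Z)\ne0$.

Thus $S\cup\{i\}$ and $S\cup\{j\}$ give the same outcomes. This contradiction proves (8). ∎

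## VI. Conclusion

With exactly $d$ defective items, $O(n\log^2n)$ non-adaptive tests suffice at every threshold. This is optimal up to logarithmic factors when $v\ge2$ and $2d\le n\le d^2/v$. We have not determined the optimal dependence on the threshold for larger populations, where our bounds differ by a factor $O(\sqrt v\log(en/d))$. Closing that gap and making the nearly linear design explicit remain open.

## Appendix A. Proof of Lemma 2

We use two standard consequences of Stirling's formula. Suppose $p\le1/2$ and $u/6\le Np\le u$. Then each value of $\mathrm{Bin}(N,p)$ has probability $O(1/\sqrt u)$. Each integer in $[0,N]$ within $2\sqrt u$ of $Np$ has probability $\Omega(1/\sqrt u)$.

**Part (a).** For a single test,
$$\mathbb E\,\mathrm{sc}(a)=\mathbb E[z\mid b_a=1]-\mathbb E[z\mid b_a=0].$$
This gives the first claim and the formula for the identity map.

Let $a\notin c(Q)$ be the image of exactly one item of $P$, and suppose $g$ items collide in $P$. Then
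$$\mathbb E\,\mathrm{sc}(a)=\Pr[\mathrm{Bin}(N,p)+Y=u-1],$$
where $N=d-1-g$ and the independent variable $Y$ counts the colliding items in the pool.

Since $g\le d/4$, we have $N\ge(d-1)/2\ge u-1$ and $Np\ge u/6$. Since $\mathbb EY=gp\le\sqrt u/4$, the event $Y<\sqrt u/2$ has probability at least $1/2$. On that event, $u-1-Y$ lies in $[0,N]$ and within $2\sqrt u$ of $Np=u-2p-gp$. Hence $\mathbb E\,\mathrm{sc}(a)\ge\gamma/\sqrt u$ for an absolute $\gamma\in(0,1)$. The case $g=0$ gives the bound on $\beta$.

**Part (b).** We first show that every signed sum $V$ satisfies
$$\mathbb E[e^{|V|/\rho}1_{z\ne0}]\le\tau:=C\min\{1,Kp/\sqrt u\}. \tag{9}$$
By (2), the left side is at most $2e$. This suffices if $K>d/8$, because then $Kp/\sqrt u\ge1/12$.

Let $K\le d/8$. At least $3d/4-3K\ge3d/8$ symbols lie outside $J\cup c(P\triangle Q)$ and carry exactly one item of $P$. Condition on the bits of all other symbols, which fixes $V$.

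The counts of $P$ and $Q$ in the pool are now the same binomial variable plus two constants. These constants differ by at most $\sum_{i\in P\triangle Q}b_{c(i)}$, so $z\ne0$ for at most that many values of the binomial variable. By (2),
$$\mathbb E[e^{|V|/\rho}1_{z\ne0}]\le O(1/\sqrt u)\sum_{i\in P\triangle Q}\mathbb E[b_{c(i)}e^{|V|/\rho}]=O(Kp/\sqrt u).$$
This proves (9).

If $j$ symbols are deviant, let $J$ consist of them, and let $\sigma$ give the signs of their deviations. Then
$$\overline{Vz}-\mathbb E[Vz]\ge y:=\frac{\gamma Kp}{400\sqrt u}.$$
Since $Kp\le u$, we have $y\le\rho\tau$. For fixed $(J,\sigma)$, Lemma 1 with $\alpha=\rho$ bounds the probability of this event by $e^{-E}$, where
$$E=\frac{My^2}{8\rho^2\tau}=\Omega\left(\frac{MK}d\cdot\frac{\max\{Kp,\sqrt u\}}{1+Kp}\right).$$
The last fraction is at least $1/2$ and at least $\sqrt u/(2K)$. Hence $E=\Omega((K+\sqrt u)M/d)$. There are at most $(2e|\Sigma|/j)^j$ choices of $(J,\sigma)$. ∎

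## Appendix B. Proof of Lemma 3

**Construction.** Let $h=\lceil(49d)^{1/20}\rceil$. Put $\vartheta=\sqrt u$ if $u\le\sqrt d$, and $\vartheta=1$ otherwise. Let $r$ be the least power of two with $r\log r\ge C\vartheta h\log n$, and let $\kappa=\lceil\log n/\log r\rceil$. Then
$$20(\kappa-1)h\le\frac r{800\vartheta},\qquad r\log r=O(\vartheta h\log n)=O\Big(\frac d{\sqrt u}\log n\Big). \tag{10}$$

Identify the items with distinct polynomials $f\in\mathbb F_r[X]$ of degree less than $\kappa$. Fix an irreducible polynomial $G$ of degree $\kappa$, and write $f_k=f^{h^k}\bmod G$. For $x\in\mathbb F_r$, define
$$\pi_x(f)=(f_0(x),\dots,f_{19}(x)).$$
The expansion theorem of Guruswami, Umans, and Vadhan [18, Theorem 3.3] states that every set $A$ of at most $h^{20}$ such polynomials satisfies
$$\sum_{x\in\mathbb F_r}|\pi_x(A)|\ge\big(r-20(\kappa-1)(h-1)\big)|A|. \tag{11}$$

The maps $c_l$ consist of $\mu=\lceil Cd\log n/(\sqrt u\,r\log r)\rceil$ copies of each $\pi_x$, so $L=\mu r$. If $u>\sqrt d$, append to each copy an independent uniformly random map from $[n]$ to $[d^2r]$.

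In both cases $|\Sigma|\le d\,\mathsf{poly}(u,\log n)$, where the second case uses $d<u^2$. Also $\log|\Sigma|=\Theta(\log r)$, because $r^2\ge h$. Together with (10), this gives the stated order of $L\log|\Sigma|$.

**Properties (i) and (ii).** At most $2(|A|-|\pi_x(A)|)$ items collide in $A$ under $\pi_x$. By (10) and (11), the average is at most $|A|/(400\vartheta)$. Appending a map creates no collisions, so (i) holds. For $u\le\sqrt d$, Markov's inequality gives (ii).

For $u>\sqrt d$, fix $P$ and expose an appended map item by item. More than $d/(4\sqrt u)$ colliding items require at least $j=\lceil d/(8\sqrt u)\rceil\ge\sqrt u/8$ repeated values. This has probability at most $\binom dj(dr)^{-j}\le r^{-j}$. The probability that it happens for at least $L/100$ maps is at most
$$(100e\,r^{-j})^{L/100}\le r^{-jL/200}\le n^{-2d}.$$
A union bound over $P$ lets us fix maps that satisfy (ii).

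**Property (iii).** We use the interpolation decoder of [17], [18]. Discard the appended coordinates. Keep a pair $(x,a)$ if $a$ occurs in at least $\mu/4$ of the $\mu$ lists that belong to $x$. At most $12dr$ pairs are kept. If $f$ agrees with at least half of all lists, then $(x,\pi_x(f))$ is kept for at least $r/3$ values of $x$.

Find a nonzero polynomial $\Phi(X,Y_0,\dots,Y_{19})$ that vanishes on all kept pairs, with degree less than $r/4$ in $X$ and less than $h$ in each $Y_k$. It exists because $rh^{20}/4>12dr$. For $f$ as above, $\Phi(X,f_0,\dots,f_{19})$ has at least $r/3$ roots and, by (10), degree less than $r/3$. It is therefore zero.

Divide $\Phi$ by the largest power of $G$ that divides it. Then $\Phi(X,Y,Y^h,\dots,Y^{h^{19}})\bmod G$ is a nonzero polynomial in $Y$ over the field $\mathbb F_r[X]/(G)$. Its degree is less than $h^{20}=O(d)$, and $f$ is one of its roots. Output the roots that represent items.

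The linear system for $\Phi$ has dimensions $O(dr)\le d^{21/20}\,\mathsf{poly}(u,\log n)$. It can be solved deterministically with $O((dr)^{2.38})$ field operations [23], [24], and $2.38\cdot21/20<5/2$. The extension field has characteristic two and $n^{O(1)}$ elements, so Berlekamp's trace algorithm [25] finds the roots deterministically in $d^2\,\mathsf{poly}(\log n)$ time. Reading and merging the lists takes $d^2\,\mathsf{poly}(\log n)$ time as well. ∎
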